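# Two deviations suffice: a short proof of the Price of Anarchy bounds for virus-resistant network formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosts that build a network selfishly must weigh the price of links against short routes and the risk of infection. Trajanovski, Kuipers, Hayel, Altman and Van Mieghem modeled this as a game and, for high infection rates, described its Price of Anarchy (PoA) on four parameter ranges. We give a simpler, self-contained proof of their theorem.

For $N\ge3$ players, positive cost weights and an effective infection rate $\tau\ge2$, we (1) derive their upper bounds on the PoA essentially from two deviations, both in the exact mean-field epidemic model and in the truncation used in the original proof, (2) prove their claim that the Price of Stability is $1$ in the truncated model, and show that in the exact model it fails at the stated threshold but holds slightly above it for $\tau$ large in terms of $N$ and the margin, and (3) prove their formula for the PoA at small hopcount weight in the exact model, for $\tau$ large in terms of $N$.

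## I. Introduction

A host that installs an extra link shortens its routes, but it pays for the link and gives a virus one more way in. The *Virus Spread-Performance-Cost* (VSPC) game of Trajanovski *et al.* [1] captures this trade-off by adding an infection probability to the network creation game of Fabrikant *et al.* [2]. Links are weighted by $\alpha$ and hopcounts by $\gamma$, and the virus has effective infection rate $\tau$. The main result, [1, Theorem 5], describes the efficiency of the Nash Equilibria for sufficiently high $\tau$.

The original proof studies the structure of an equilibrium. It bounds the diameter, counts the links, and examines the degrees on a family of sub-intervals of $\alpha$. It also relies on an inequality for inverse degrees [3], a theorem on link deletion [4] and a lemma on trees [5]. None of these steps is needed. The bounds follow from letting a player link to *every node*, or to *every $r$-th level of a spanning tree*.

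One distinction matters throughout. The game is defined with the exact mean-field infection probabilities, whereas the thresholds in [1] are computed from their first-order truncation in $1/\tau$. We treat both models. For $N\ge3$, $\alpha,\gamma>0$ and $\tau\ge2$, our contributions are the following:

- One deviation gives $\mathrm{PoA}\le\max\{2,\sqrt{1+4\alpha/\gamma}\}$ in both models. This implies both $O(\cdot)$ bounds of [1] and uses no property of an equilibrium graph other than connectivity.
- A second deviation settles, in one inequality, the whole range in which [1] shows the complete graph to be the only equilibrium. The bound $4/3$ on the next range takes a few more lines.
- The two remaining clauses depend on the model. The Price of Stability equals $1$ on the stated range in the truncated model. In the exact model the range must be slightly reduced, and we take $\tau$ large in terms of $N$ and the reduction. The formula for the PoA at small $\gamma$ holds in the exact model, for $\tau$ large in terms of $N$.

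Section II fixes the models. Section III contains the proofs and ends with the main theorem, Theorem 6. Section IV discusses related work and credits the ideas we borrow, and Section V concludes.

## II. Models and problem statements

### A. Virus-spread model

Consider a connected graph on $N\ge3$ nodes with adjacency entries $a_{ij}$ and degrees $d_i$. We write $n=N-1$ and assume $\tau\ge2$ throughout, which is above the epidemic threshold of every such graph.

In the **exact model**, the metastable infection probabilities of the N-intertwined mean-field SIS process [6], [7] are the unique positive solution of

$$v_i=1-\frac{1}{1+\tau S_i},\qquad S_i=\sum_j a_{ij}v_j. \tag{1}$$

In the **truncated model**, used in [1, Section III-B], $v_i=1-\frac{1}{\tau d_i}$.

In both models we put $x_i=\tau(1-v_i)$, so that truncation means $x_i=1/d_i$. A statement that names no model holds in both.

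### B. Game-formation model

Each node $i$ is a player and buys links to $k_i$ other nodes of its choice. A link can be used in both directions. With $h(i,j)$ the hopcount and $\alpha,\gamma>0$, player $i$ minimizes

$$J_i=\alpha k_i+\gamma\sum_j h(i,j)+v_i .$$

Costs are infinite in a disconnected network. Every equilibrium is therefore connected, since a player can always link to everybody. Buying a link that the other end already buys only wastes $\alpha$, so we disregard such strategies.

The social cost is $J=\sum_iJ_i$. The Price of Anarchy (PoA) and the Price of Stability (PoS) are the largest and the smallest value of $J/\min J$ over the pure Nash Equilibria. An upper bound on the PoA is read as a bound on every equilibrium. We write $K_N$, $K_{1,n}$ and $P_N$ for the complete graph, the star and the path.

## III. Virus spread-performance-cost (VSPC) game

### A. Bounds on the infection probabilities

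The two lemmas below are immediate in the truncated model. Their purpose is to let the same proofs cover the exact one.

**Lemma 1.** *Every node satisfies $\frac1n\le x_i\le\frac{2}{d_i+1}\le1$. In $K_N$ we have $x_i=\frac1n$, and in every connected graph $x_i\to\frac1{d_i}$ as $\tau\to\infty$.*

*Proof.* In the exact model, (1) gives

$$x_i=\frac{v_i}{S_i}=\frac{1}{1/\tau+S_i}. \tag{2}$$

A node with the largest $x_i$ has the smallest $v_i$, so $S_i\ge d_iv_i$ and $x_i\le1/d_i$. Likewise, a node with the smallest $x_i$ has $x_i\ge1/d_i$. All $x_j$ thus lie between $1/d_{\max}$ and $1/d_{\min}$, which gives the lower bound and the value in $K_N$. It also gives $1-1/\tau\le v_j\le1$, so by (2)

$$1+(d_i-1)\Big(1-\frac1\tau\Big)\le\frac1{x_i}\le d_i+\frac1\tau .$$

The limit follows, and for $\tau\ge2$ the left side is at least $(d_i+1)/2$. ∎

**Lemma 2.** *We have $\sum_ix_i\le\sum_i1/d_i$. In the exact model, equality forces the graph to be regular.*

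*Proof.* In the exact model, put $w_i=x_i/S_i=\tau^2(1-v_i)^2/v_i$, a strictly decreasing function of $v_i$. Since $(1-d_ix_i)^2\ge0$, we obtain from (2)

$$\frac1{d_i}-x_i\ \ge\ x_i(1-d_ix_i)=w_i\sum_ja_{ij}(v_j-v_i).$$

Summed over $i$, the right side contributes $(w_i-w_j)(v_j-v_i)\ge0$ for each link $\{i,j\}$. Equality forces all $v_i$ to be equal, and then $1/d_i=v_i/S_i=x_i$ is constant. ∎

### B. Nash Equilibria for $\gamma\to0$

**Theorem 1.** *In the exact model, let $\tau$ be large in terms of $N$, and let $\gamma$ be small in terms of $N$ and $\tau$. Then all equilibria are trees, and the worst one is $P_N$.*

*Proof.* There are finitely many connected graphs on $N$ nodes. By Lemma 1, for large $\tau$ every strict inequality between two sums of terms $1/d_i$, each over a set of nodes in such a graph, also holds for the corresponding $x_i$. In particular, a higher degree means a higher $v_i$. Next take $\gamma N^3$ smaller than every positive difference between two values of $v_i$, or of $\sum_iv_i$, in these graphs. Then hopcounts cannot reverse any strict comparison below.

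A player that drops a link on a cycle saves $\alpha$ and lowers its degree, so equilibria are trees. All trees have the same link cost and the same degree sum. Since $1/d\ge(3-d)/2$, with equality only for $d\in\{1,2\}$, the path alone minimizes $\sum_i1/d_i$ among trees. It is therefore the most expensive tree.

Finally, let each node $i<N$ buy the link to $i+1$. A player that buys more links raises both its link cost and its degree, and loses. The only other deviation that preserves connectivity moves the link from $i+1$ to some $j>i+1$.

- If $j=N$, the result is a path with $i$ in the same position, so $J_i$ is unchanged.
- If $j<N$, player $i$ exchanges a neighbor of degree two for one of degree three. Its other neighbor, if any, keeps its degree. Thus $\sum_la_{il}x_l$ decreases, so $S_i=d_i-\frac1\tau\sum_la_{il}x_l$ increases, and so does $v_i$.

Hence $P_N$ is an equilibrium. ∎

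### C. Optimal social cost, Nash Equilibria and the PoA for $\gamma>0$

Let a connected graph $G$ miss $m$ of the links of $K_N$. Then $0\le m\le M:=n(n-1)/2$, with $m=M$ exactly for trees. Because $\sum_i(N-d_i)=N+2m$, Lemma 2 gives

$$\Delta(G):=\frac{N+2m}{n}-\sum_ix_i\ \ge\ \sum_i\frac{(d_i-1)(n-d_i)}{n\,d_i}\ \ge\ 0. \tag{3}$$

The first inequality is an equality in the truncated model. Compared with $K_N$, each missing link saves $\alpha$ and adds at least $2\gamma$ in hopcounts. Therefore

$$J(G)-J(K_N)\ \ge\ m(2\gamma-\alpha)-\frac1\tau\sum_i\Big(x_i-\frac1n\Big)=m\Big(2\gamma-\alpha-\frac{2}{\tau n}\Big)+\frac{\Delta(G)}{\tau}, \tag{4}$$

with equality if $G$ has diameter at most two.

**Theorem 2.**

*(a) If $\alpha\le2\gamma-\frac2{\tau n}$, then $K_N$ is optimal.*

*(b) Let $c=2$ in the truncated model. In the exact model, let $c<2$ and let $\tau$ be large in terms of $N$ and $c$. If $\alpha\ge2\gamma-\frac c{\tau n}$, then the star is both optimal and an equilibrium.*

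*Proof.* Part (a) follows from (3) and (4). For (b), subtracting (4) for the star from (4) for $G$ gives

$$\tau\big(J(G)-J(K_{1,n})\big)\ \ge\ \frac{(2-c)(M-m)}{n}+\Delta(G)-\Delta(K_{1,n}). \tag{5}$$

Let the center of the star buy all links. It cannot drop any of them, so the only deviation is that a leaf $i$ buys $k$ links, with $1\le k\le n-1$. Primes denote values after a deviation. Since $\gamma-\alpha\le\gamma-\frac\alpha2\le\frac{c}{2\tau n}$,

$$\tau(J_i'-J_i)=\tau k(\alpha-\gamma)+x_i-x_i'\ \ge\ x_i-x_i'-\frac{ck}{2n}. \tag{6}$$

In the truncated model, $\Delta(K_{1,n})=0$ and $x_i-x_i'=\frac{k}{k+1}\ge\frac kn$. The right sides of (5) and (6) are thus nonnegative for $c=2$, as required.

For $c<2$ and $G$ not a star, these truncated values are strictly positive, because a tree other than a star has a degree strictly between $1$ and $n$. They are finite in number and do not involve $\alpha$ or $\gamma$. By Lemma 1, their exact counterparts are also positive for large $\tau$. ∎

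We now turn to the equilibria, starting with cheap links.

**Theorem 3.** *If $\alpha<\gamma-\frac1{\tau n}$, then $K_N$ is the only equilibrium graph, and it is optimal.*

*Proof.* In a connected network, let a player with $d_i<n$ buy all its missing links. Lemma 1 and $(d_i-1)(n-1-d_i)\ge0$ give

$$x_i-x_i'\le\frac2{d_i+1}-\frac1n\le\frac{n-d_i}{n}.$$

Each new link saves at least one hop, so

$$J_i'-J_i\le(n-d_i)\Big(\alpha-\gamma+\frac1{\tau n}\Big)<0 .$$

Whatever the others do, the unique best response is thus to become adjacent to everybody. Hence $K_N$ is an equilibrium and no other graph is. Theorem 2(a) applies because $\alpha<2\alpha<2\gamma-\frac2{\tau n}$. ∎

In the truncated model, the equality in (6) shows that the star is an equilibrium whenever $\alpha\ge\gamma-\frac1{\tau n}$. That model therefore always has an equilibrium.

**Theorem 4.** *If $\gamma-\frac1{\tau n}\le\alpha<2\gamma-\frac1\tau$, then every equilibrium has diameter at most two, and $\mathrm{PoA}<\frac43$.*

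*Proof.* Buying a link to a node at least three hops away changes a player's cost by at most $\alpha-2\gamma+\frac1\tau<0$, since $v_i$ stays in $[1-\frac1\tau,1]$. So an equilibrium $G$ has diameter at most two. Then (4) is an equality, and $x_i\ge1/n$ gives $J(G)-J(K_N)\le m(2\gamma-\alpha)$. Moreover, $4m(\gamma-\alpha)\le\frac{4M}{\tau n}\le n-1$, so

$$3m(2\gamma-\alpha)=m(\alpha+2\gamma)+4m(\gamma-\alpha)<\binom N2(\alpha+2\gamma)+N-\frac{N}{\tau n}=J(K_N).$$

Thus $J(G)<\frac43J(K_N)$. As $n\ge2$, Theorem 2(a) shows that $K_N$ is optimal. ∎

The next bound holds for all $\alpha$ and $\gamma$. It replaces both the diameter bound and the link count of [1].

**Theorem 5.** *With $\rho=\sqrt{1+4\alpha/\gamma}$,*

$$\mathrm{PoA}\ \le\ \frac{\gamma n\rho+1}{\gamma n+1-1/\tau}\ \le\ \max\{\rho,2\}. \tag{7}$$

*Proof.* Choose an integer $r\ge1$ with $r(r-1)\le\alpha/\gamma\le r(r+1)$. Then $\big|\frac{\alpha}{\gamma r}-r\big|\le1$, and squaring shows that $\frac\alpha r+\gamma r\le\gamma\rho$.

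Fix any spanning tree $T$ of an equilibrium, and let player $i$ pay for $t_i$ of its links. Sort the other $n$ nodes into $r$ classes by their distance from $i$ in $T$ modulo $r$. Some class $C$, possibly empty, has at most $n/r$ nodes. Let $i$ keep its links in $T$, drop its other links, and link to every node of $C$ that is not yet its neighbor.

The new network contains $T$. A walk towards $i$ in $T$ meets $C\cup\{i\}$ within $r-1$ steps, so every node is now within $r$ hops of $i$. The deviation is not profitable, and hence

$$J_i\le\alpha t_i+\frac{\alpha n}{r}+\gamma nr+1\le\alpha t_i+\gamma n\rho+1 .$$

Summing over $i$ yields

$$J\le\alpha n+N(\gamma n\rho+1). \tag{8}$$

Every connected network costs at least $\alpha n+N(\gamma n+1-1/\tau)$, by Lemma 1. Deleting the common term $\alpha n$ can only increase the ratio of these two bounds, which proves (7). ∎

These results combine into the main theorem. Its four ranges, and the following two expressions, are those of [1, Theorem 5]:

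$$B_1=\Big(\frac12+\frac{\alpha}{\alpha+\frac1{2\tau}}\Big)\sqrt{1+\frac4\gamma\Big(\alpha+\frac1{2\tau}\Big)},\qquad B_2=\frac{2\sqrt{\gamma^2+4\gamma(\alpha+\frac1{2\tau})}}{\alpha+2\gamma}\Big(1+\frac{2\alpha}{\alpha+\frac1{2\tau}}\Big).$$

The clauses of [1] in which $\gamma$ times the diameter is infinitesimally small are stated here as small $\gamma$ for given $N$.

**Theorem 6.** *Let $N\ge3$, $\alpha,\gamma>0$ and $\tau\ge2$. The following holds in both models, except where one is named.*

1. *If $\alpha\ge2\gamma-\frac2{\tau(N-1)}$, then $\mathrm{PoA}\le4B_1$. Moreover:*
   - *In the truncated model, $\mathrm{PoS}=1$. In the exact model, $\mathrm{PoS}=1$ if $\alpha\ge2\gamma-\frac c{\tau(N-1)}$, where $c<2$ and $\tau$ is large in terms of $N$ and $c$.*
   - *In the exact model, if $\tau$ is large in terms of $N$ and $\gamma$ is small in terms of $N$ and $\tau$, then $\mathrm{PoS}=1$ and*
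   $$\mathrm{PoA}=\frac{J(P_N)}{J(K_{1,n})}=\max\Big\{\frac{J(P_N)}{J(K_{1,n})},\frac{J(K_{1,n})}{J(P_N)}\Big\}.$$
2. *If $2\gamma-\frac2{\tau(N-1)}\ge\alpha\ge2\gamma-\frac1\tau$, then $\mathrm{PoA}\le4B_2$ and $\mathrm{PoA}\le1+3\gamma(N-1)$. In particular, for small $\gamma$, the price $\alpha$ is small and the PoA is close to $1$.*
3. *If $2\gamma-\frac1\tau>\alpha\ge\gamma-\frac1{\tau(N-1)}$, then all equilibria have diameter at most two and $\mathrm{PoS}\le\mathrm{PoA}<\frac43$.*
4. *If $\gamma-\frac1{\tau(N-1)}>\alpha$, then $K_N$ is the only equilibrium graph and $\mathrm{PoA}=\mathrm{PoS}=1$.*

*Proof.* Theorem 5 gives $\mathrm{PoA}\le2\rho$. We always have $B_1\ge\rho/2$, and $B_2\ge\rho/2$ when $\alpha\le2\gamma$. This proves the bounds $4B_1$ and $4B_2$.

The first point of item 1 is Theorem 2(b). For the second, take also $\gamma\le\frac1{2\tau n}$. Theorem 2(b) then applies with $c=1$, so the star is an optimal equilibrium, and Theorem 1 identifies the worst equilibrium.

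In item 2 we have $\rho<3$ and $1/\tau<\gamma n$. The denominator in (7) therefore exceeds $1$, and $\mathrm{PoA}-1\le2\gamma n+1/\tau\le3\gamma n$.

Items 3 and 4 are Theorems 4 and 3. ∎

The factor $4$ disappears in the limit considered in [1], where $N\to\infty$ with $\alpha,\gamma,\tau$ fixed. Each pair of nodes contributes at least $\min\{\alpha+2\gamma,4\gamma\}$ to $J$. By (8), the PoA is then asymptotically at most $\rho/2\le B_1$ if $\alpha\ge2\gamma$, and at most $2\gamma\rho/(\alpha+2\gamma)\le B_2$ otherwise.

Item 1 distinguishes the two models, which the statement in [1] does not. The distinction is necessary.

**Observation 1.** *(a) In the exact model, if $\alpha=2\gamma-\frac2{\tau n}>\gamma$, then no optimal network is an equilibrium, however large $\tau$ is. (b) In the truncated model with $N\ge6$, the path is never an equilibrium.*

*Proof.* (a) By (4), an optimal graph has $\Delta(G)=0$. By Lemma 2 and (3) it is regular of degree $1$ or $n$, so it is $K_N$. A player that drops a link of $K_N$ saves $\alpha-\gamma>0$ and, by Lemma 1, does not raise its infection probability.

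(b) Some link of the path has at least three nodes on each side. Its buyer can move the far end one node further. This keeps its degree and lowers its sum of hopcounts. ∎

## IV. Related work

The game and the statement of Theorem 6, apart from its explicit constants and the distinction between the models, are due to Trajanovski *et al.* [1]. The regime $\gamma\to0$ goes back to their conference paper [5]. The equilibrium profiles on the star and the path, the rewiring cases in Theorem 1 and the diameter argument in Theorem 4 follow [1]. The bound $v_i\ge1-1/\tau$ and the expansion in $1/\tau$ are known from [6], [8], and Lemma 1 reproves what we need of them.

For the game without a virus, Fabrikant *et al.* [2] obtained the thresholds for the star and the complete graph, the constant $4/3$, and an $O(\sqrt\alpha)$ bound on the PoA. The count behind (4) is theirs. Their proof of the $O(\sqrt\alpha)$ bound, like the textbook version [9] and the proof in [1], first bounds the diameter and then the number of links. Albers *et al.* [10] and Demaine *et al.* [11] replace the link count by a deviation along a breadth-first tree, which still requires a bound on its depth.

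The idea of keeping one's links in a spanning tree or forest and buying links to a few centers is not ours. It appears in [10] and, for a game with distance constraints, in Bilò, Gualà and Proietti [12, Lemmas 1 and 2]. These are the closest precedents of Theorem 5. Splitting the levels of a tree into residue classes is the standard proof of the distance-domination bound of Meir and Moon [13]. Combining the two at scale $r\approx\sqrt{\alpha/\gamma}$ bounds link costs and hopcounts at once, so that no preliminary lemma on equilibria is required.

Sharper bounds in terms of $N$ are known without a virus, by longer arguments. The PoA is $2^{O(\sqrt{\log N})}$ [11], and Alimi *et al.* [14] recently showed that it is not bounded by a constant.

## V. Conclusion

For $N\ge3$ and $\tau\ge2$, the upper bounds on the PoA of the VSPC game follow essentially from two deviations. The epidemic enters only through two elementary lemmas, so the same proofs serve the exact and the truncated model.

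The claim $\mathrm{PoS}=1$ holds as originally stated in the truncated model. In the exact model it needs a small margin at the threshold. Our proofs of this corrected claim and of the formula for small $\gamma$ take $\tau$ large in terms of $N$. Natural follow-up questions are whether that dependence on $N$ can be removed, and for which parameters the exact model has a pure equilibrium.

## References

[1] S. Trajanovski, F. A. Kuipers, Y. Hayel, E. Altman, and P. Van Mieghem, "Designing virus-resistant, high-performance networks: a game-formation approach," arXiv:1708.05908, 2017.

[2] A. Fabrikant, A. Luthra, E. Maneva, C. H. Papadimitriou, and S. Shenker, "On a network creation game," in *PODC*, 2003, pp. 347–351.

[3] S. M. Cioabă, "Sums of powers of the degrees of a graph," *Discrete Mathematics*, vol. 306, no. 16, pp. 1959–1964, 2006.

[4] A. A. Schoone, H. L. Bodlaender, and J. van Leeuwen, "Diameter increase caused by edge deletion," *Journal of Graph Theory*, vol. 11, no. 3, pp. 409–427, 1987.

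[5] S. Trajanovski, F. A. Kuipers, Y. Hayel, E. Altman, and P. Van Mieghem, "Designing virus-resistant networks: a game-formation approach," in *IEEE CDC*, 2015, pp. 294–299.

[6] P. Van Mieghem, J. Omić, and R. Kooij, "Virus spread in networks," *IEEE/ACM Transactions on Networking*, vol. 17, no. 1, pp. 1–14, 2009.

[7] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Mathematical Biosciences*, vol. 28, pp. 221–236, 1976.

[8] P. Van Mieghem, "The N-intertwined SIS epidemic network model," *Computing*, vol. 93, pp. 147–169, 2011.

[9] É. Tardos and T. Wexler, "Network formation games and the potential function method," in *Algorithmic Game Theory*. Cambridge University Press, 2007, ch. 19.

[10] S. Albers, S. Eilts, E. Even-Dar, Y. Mansour, and L. Roditty, "On Nash equilibria for a network creation game," in *SODA*, 2006, pp. 89–98.

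[11] E. D. Demaine, M. Hajiaghayi, H. Mahini, and M. Zadimoghaddam, "The price of anarchy in network creation games," *ACM Transactions on Algorithms*, vol. 8, no. 2, art. 13, 2012.

[12] D. Bilò, L. Gualà, and G. Proietti, "Bounded-distance network creation games," arXiv:1112.4264, 2011.

[13] A. Meir and J. W. Moon, "Relations between packing and covering numbers of a tree," *Pacific Journal of Mathematics*, vol. 61, pp. 225–233, 1975.

[14] M. Alimi, D. Bilò, H. Gawendowicz, and P. Lenzner, "The price of anarchy of the sum network creation game is not constant," arXiv:2612.27395, 2026.
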